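# The cumulant expansion for unbiased binary networks with strong Gaussian couplings converges, but is exact at no finite order

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlations in recurrent networks are often computed from the equations for equal-time cumulants by discarding all cumulants above some order $K$. We determine what this procedure yields when the couplings are of size $N^{-1/2}$. We consider asynchronously updated $\pm1$ units with independent centered Gaussian couplings, a uniformly random initial state, and any nonzero, odd, nondecreasing gain function, including the noiseless hard threshold. The truncated equations use a finite Hermite expansion of the gain and are solved by damped iteration. The limit $N\to\infty$ precedes the limits of long time and many iterations. In this setting we obtain, in mean square, both the covariance matrix of a single realization and its approximation at every order. No finite order is exact: each underestimates the width of the distribution of covariances by a fraction that persists as $N\to\infty$. The expansion nevertheless converges at every coupling strength. Its relative error is at most a universal constant times $K^{-5/2}$, and the hard threshold attains this rate.

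## I. Introduction

A system that violates detailed balance has in general no explicit stationary distribution, so its correlations must be extracted from the dynamics. The usual tool is a hierarchy of equations in which each cumulant is driven by higher ones, and which is cut at some order. For the kinetic Ising model [1] and related models of neuronal networks, much of the theory of correlated activity rests on such closures [2–4].

For couplings of size $1/N$ the cut is justified by a small parameter, since each further order gains a power of $1/N$. This has been proved for several classes of mean-field particle systems [5, 6]. Dahmen, Bos and Helias [7] applied the hierarchy to a single realization of a network with strong couplings, of size $N^{-1/2}$. At second order they found good agreement with simulations for individual pairs of units, but a slightly too narrow distribution of covariances. They attributed the deficit mainly to the neglected cumulants of distinct units.

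This leaves three questions. Does the deficit vanish in large networks? Does some higher order remove it? Does the sequence of truncations converge at all? Recent nonrigorous work predicts the exact covariance matrix of random networks [8–10] and indicates that a Gaussian closure misses terms of leading order [9]. To our knowledge the higher truncations have not been analyzed.

We answer the three questions for independent centered Gaussian couplings and odd nondecreasing gain functions, so that all mean activities vanish. The network starts from a uniformly random state. In the truncated equations the gain is expanded to a finite Hermite degree, and the equations are solved by damped iteration. We let $N\to\infty$ first and measure errors in mean square.

In particular, we solve the truncated hierarchy at every order. Its solution has the same form as the true covariance matrix, with one scalar function replaced by a smaller one. The true function is the probability that a certain branching process of trees dies out. The truncated function is the probability that it dies out while no tree ever has more than $K$ leaves. Hence the truncations approach the truth from below and never reach it. The rate of convergence becomes a tail estimate for the branching process, which gives the exponent $5/2$.

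## II. Cumulants of the joint probability distribution

The network has $N$ units $n_i\in\{-1,1\}$ with inputs $h_i=\sum_jJ_{ij}n_j$. The couplings $J_{ij}$, $i\ne j$, are independent centered Gaussians of variance $1/(N-1)$, and $J_{ii}=0$. Each unit is updated at the times of its own Poisson process of rate one, and then takes the value $\pm1$ with probability $(1\pm f(h_i))/2$. The initial state is uniform and independent of $\mathbf J$.

Throughout, the gain $f:\mathbb R\to[-1,1]$ is **odd, nondecreasing and not identically zero**. It absorbs the coupling strength. Examples are $\tanh(\beta h)$ for any $\beta>0$ and the hard threshold $\operatorname{sgn}h$. Brackets $\langle\cdot\rangle$ average over the dynamics at fixed $\mathbf J$, and $\mathbb E$ averages over all randomness. The means vanish by symmetry, so the covariances are $C_{kl}(t)=\langle n_k(t)n_l(t)\rangle$.

With a standard Gaussian $Z$ and the Hermite polynomials $\mathrm{He}_q$, put

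$$f_q=\mathbb E\,f(Z)\mathrm{He}_q(Z),\qquad p_q=\frac{f_q^2}{q!},\qquad G(z)=\sum_qp_qz^q. \tag{1}$$

Then $G(z)=\mathbb Ef(Z)f(Z')$ for standard Gaussians with correlation $z$. Only odd $q$ occur, $\sum p_q\le1$ and $p_1>0$. Infinitely many $p_q$ are positive, because $f$ is not a polynomial. For the hard threshold $G=\frac2\pi\arcsin$. Appendix A shows that, for odd $q$,

$$p_q\le p_q^{\rm sgn}\asymp q^{-3/2},\qquad\text{in particular }p_1\le2/\pi. \tag{2}$$

For a set $S$ of units let $n_S=\prod_{j\in S}n_j$, and let $\kappa_S$ be the joint cumulant of the $n_j$, $j\in S$. The moments obey $\frac d{dt}\langle n_S\rangle=\sum_{i\in S}\langle(f(h_i)-n_i)n_{S\setminus i}\rangle$. Writing $\langle\!\langle\cdots\rangle\!\rangle$ for a joint cumulant, we obtain the exact hierarchy

$$\frac d{dt}\kappa_S=-|S|\kappa_S+\sum_{i\in S}\langle\!\langle f(h_i),(n_j)_{j\in S\setminus i}\rangle\!\rangle. \tag{3}$$

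Any family $(\kappa_S)$ defines a signed measure of mass one on $\{-1,1\}^N$ by $\langle n_S\rangle=\sum_\pi\prod_{B\in\pi}\kappa_B$, summed over the partitions of $S$. The right side of (3) therefore still makes sense when some $\kappa_S$ are set to zero. Cumulants with repeated units are then treated exactly, through $n_i^2=1$.

Fix an even order $K\ge2$, a degree $D\ge K-1$ and a damping $\rho\in(0,1]$. Expanding the input distribution about a Gaussian to order $D$ amounts to replacing $f$ by $f^D=\sum_{q\le D}f_q\mathrm{He}_q/q!$. The *truncation at order $K$* sets $\kappa_S=0$ for $|S|>K$. For $|S|\le K$ it iterates the stationarity condition,

$$\kappa_S^{(m+1)}=(1-\rho)\kappa^{(m)}_S+\frac{\rho}{|S|}\sum_{i\in S}\langle\!\langle f^D(h_i),(n_j)_{j\in S\setminus i}\rangle\!\rangle^{(m)},\qquad\kappa^{(0)}_S=0. \tag{4}$$

Odd cumulants stay zero, so odd $K$ would give nothing new. For $K=2$ and $D=1$, Eq. (4) iterates the modified Lyapunov equation of [7]. Larger $D$ adds the cumulants with repeated units that were introduced there. Unlike the nonlinear scheme of [7], we expand about unit input variance rather than a self-consistent one.

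Let $\mathbf C^{K,m}$ be the covariance matrix after $m$ iterations. We study the relative error of the cross-covariances,

$$\varepsilon_K^2=\lim_{t,m\to\infty}\ \lim_{N\to\infty}\frac{\mathbb E\sum_{k\ne l}\big(C_{kl}^{K,m}-C_{kl}(t)\big)^2}{\mathbb E\sum_{k\ne l}C_{kl}(t)^2}. \tag{5}$$

**Theorem 1.** *For the network and the truncation just defined, the limit (5) exists and does not depend on $D$ or $\rho$. There are universal constants $\alpha_1,\alpha_2>0$ such that, for every admissible gain and every even $K\ge2$,*

$$0<\alpha_1\sum_{q>K}\frac{p_q}{q^2}\ \le\ \varepsilon_K\ \le\ \alpha_2K^{-5/2}. \tag{6}$$

*For the hard threshold, $\varepsilon_K\asymp K^{-5/2}$. For a threshold with Gaussian noise of variance $\eta^2>0$, that is $f(h)=\operatorname{erf}(h/(\sqrt2\eta))$, one has $\varepsilon_K^{1/K}\to1/(1+\eta^2)$.*

Sections III and IV determine the two matrices in (5), and Section V compares them.

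## III. Covariances of the full network

Let $g(s,u)=\frac12(e^{-|s-u|}-e^{-s-u})$, the Green's function of $1-\partial_s^2$ on $(0,\infty)$ with zero boundary value. We also write $g$ for the integral operator. Let $c$ be the least nonnegative solution of

$$c(s)=e^{-s}+\int_0^\infty g(s,u)\,G(c(u))\,du. \tag{7}$$

This is the autocorrelation function of dynamic mean-field theory [11, 12]. Appendix A shows that

$$c''=c-G(c),\qquad c(0)=1,\qquad\nu c\le-c'\le c,\qquad\nu=\sqrt{4/\pi-1}. \tag{8}$$

For $a+b\ge1$ let $\mathbf V_{ab}$ be the matrix with zero diagonal and entries

$$(\mathbf V_{ab})_{kl}=\sum J_{i_0i_1}\cdots J_{i_{a-1}i_a}\;J_{j_0j_1}\cdots J_{j_{b-1}j_b}. \tag{9}$$

The sum runs over indices with $i_0=k$, $j_0=l$ and $i_a=j_b$ that are otherwise distinct. It collects the common input that reaches $k$ in $a$ steps and $l$ in $b$ steps. Put $\mathbf V_{00}=\mathbf 1$.

We use the inner product $(\mathbf M,\mathbf M')=N^{-1}\mathbb E\sum_{kl}M_{kl}M'_{kl}$ and its norm $\|\cdot\|$. An error that vanishes in this norm has typical entries $o(N^{-1/2})$, and is thus small compared with the cross-covariances. The $\mathbf V_{ab}$ are orthogonal. Their norms are at most one and tend to one.

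Let $\Gamma_a$ and $\Gamma'_b$ be sums of $a$ and $b$ unit exponential variables, all independent. For a bounded function $z$ put

$$\gamma_{ab}[z]=\mathbb E\,z(|\Gamma_a-\Gamma'_b|),\qquad\mathcal C[z]=\sum_{a,b\ge0}f_1^{a+b}\gamma_{ab}[z]\,\mathbf V_{ab}. \tag{10}$$

**Theorem 2.** *For the network of Section II, including the hard threshold,*

$$\lim_{t\to\infty}\lim_{N\to\infty}\|\mathbf C(t)-\mathcal C[c]\|=0.$$

*Proof.* Appendix A constructs the transient autocorrelation $c(t,s)$ and shows that $c(t+u,s+u)\uparrow c(|t-s|)$ as $u\to\infty$. Put $\gamma_{ab}(t)=\mathbb E\,c(t-\Gamma_a,t-\Gamma'_b)$, where $c$ is zero if either time is negative. Appendices C and D prove that, as $N\to\infty$,

$$\|\mathbf C(t)\|^2\to\sum_{a,b}p_1^{a+b}\gamma_{ab}(t)^2,\qquad(\mathbf C(t),\mathbf V_{ab})\to f_1^{a+b}\gamma_{ab}(t). \tag{11}$$

The projections on the $\mathbf V_{ab}$ thus exhaust the norm. Since $p_1<1$ controls the tails of the series, $\|\mathbf C(t)-\sum f_1^{a+b}\gamma_{ab}(t)\mathbf V_{ab}\|\to0$. Finally $\gamma_{ab}(t)\to\gamma_{ab}[c]$, and dominated convergence applies. ∎

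## IV. Cumulants up to order $K$

High cumulants matter because they are aligned with the couplings. A cumulant of units $l,j_1,\dots,j_q$ contains a term proportional to $J_{lk}J_{kj_1}\cdots J_{kj_q}$. The equation for $C_{kl}$ multiplies it by $J_{kj_1}\cdots J_{kj_q}$ and sums over the $j$'s. The result is of the order of $J_{lk}$, however large $q$ is.

To keep track of such terms, consider finite rooted trees $\tau$ in which every vertex other than a leaf has an odd number of children. The number $\ell$ of leaves is then odd. Let $\tau_v$ be the subtrees at the children $v$ of the root, and let $\tau+_uq$ be the tree obtained by giving $q$ children to the leaf $u$. Set $y_\tau=1$ for the single vertex and $y_\tau=0$ if $\ell>K$. For all other trees consider the equation

$$y_\tau=\frac1{\ell+1}\Big[\prod_vy_{\tau_v}+\sum_{\text{leaves }u}\sum_qp_q\,y_{\tau+_uq}\Big]. \tag{12}$$

Let $y_{b0}=y_{0b}$ be the value for the chain with $b$ edges, and let

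$$y_{ab}=\tfrac12(y_{a-1,b}+y_{a,b-1}),\qquad a,b\ge1. \tag{13}$$

**Lemma 1.** *Let $y^{(m)}$ be the $m$-th iterate of (12) and (13) with damping $\rho$, the unknowns starting from zero. For fixed $m$, as $N\to\infty$,*

$$\Big\|\mathbf C^{K,m}-\sum_{a,b}f_1^{a+b}y^{(m)}_{ab}\mathbf V_{ab}\Big\|\to0.$$

The proof is in Appendices E and F.

All weights in (12) are nonnegative, which permits a probabilistic reading. Let a forest evolve in continuous time by the following rules.

- Each leaf, at rate one, acquires $q$ children with probability $p_q$. With the remaining probability it kills the process.
- Each root with children is deleted at rate one, and its children become roots.
- A root without children disappears at once.

A history is *successful* if it is not killed and the forest becomes empty after finitely many steps. It is *$K$-successful* if, in addition, no tree ever has more than $K$ leaves.

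Different trees evolve independently. Conditioning on the first step shows that the probability of $K$-success solves (12). It is the least nonnegative solution, because repeated substitution starting from zero adds up exactly the finite histories. The damped iterates increase to a solution that lies below every other one, so they converge to this probability.

Now start from one leaf that is *held* until time $s$. It may branch, but it is neither deleted nor allowed to disappear before that time. Let $c_K(s)$ be the probability of $K$-success.

**Theorem 3.** *For the network and the truncation of Section II,*

$$\lim_{m\to\infty}\lim_{N\to\infty}\|\mathbf C^{K,m}-\mathcal C[c_K]\|=0.$$

*The functions $c_K$ increase to $c$ as $K\to\infty$.*

*Proof.* A chain with $b$ edges holds its leaf for a time $\Gamma_b$, so $y^{(m)}_{0b}\uparrow\gamma_{0b}[c_K]$. The difference of two unit exponentials is a unit exponential with a fair random sign. Hence $\gamma_{ab}[c_K]$ is the solution of (13) with these boundary values. Lemma 1 and dominated convergence give the first claim.

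If the clock of the held leaf does not ring before $s$, the history succeeds. Otherwise it rings at some time $s-x$, and the vertex is deleted at time $s+\Gamma_1$. Each child is then a leaf held for the time $u=x+\Gamma_1$, whose density is

$$\int_0^{\min(s,u)}e^{-(s-x)}e^{-(u-x)}dx=g(s,u).$$

The probability of success is therefore the least solution of (7), namely $c(s)$. Every successful history is $K$-successful for all large $K$. ∎

## V. Rate of convergence

We now prove Theorem 1. By the two expansions above, the limit (5) exists and equals

$$\varepsilon_K^2=\frac1{w^2}\sum_{a+b\ge1}p_1^{a+b}\,\gamma_{ab}[c-c_K]^2,\qquad w^2=\sum_{a+b\ge1}p_1^{a+b}\,\gamma_{ab}[c]^2. \tag{14}$$

From $e^{-s}\le c\le1$ and (2) we get $p_1/2\le w^2\le\sum_{a+b\ge1}p_1^{a+b}\le11p_1$. It thus suffices to bound $\gamma_{10}[c-c_K]$ from below and $\sup(c-c_K)$ from above. All implied constants in this section are universal.

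**Lower bound.** A successful history is not $K$-successful if the held leaf acquires $q>K$ children. Use $\int e^{-s}g(s,u)ds=ue^{-u}/2$ and $c(u)\ge e^{-u}$. This gives

$$\gamma_{10}[c-c_K]\ge\sum_{q>K}p_q\int_0^\infty\frac u2e^{-(q+1)u}du=\sum_{q>K}\frac{p_q}{2(q+1)^2}.$$

**Upper bound.** We first control the linearization of (7). From here on, derivatives of $G$ are evaluated at $c(u)$. By (2) and $c(u)\le e^{-\nu u}$,

$$G^{(j)}=O(1+u^{1/2-j}),\qquad j=1,2,3. \tag{15}$$

The function $\chi=-c'$ is positive and solves $\chi''=(1-G')\chi$. So $1-\partial_s^2-G'$ has the Green's function

$$H(s,u)=\chi(s)\chi(u)\int_0^{\min(s,u)}\frac{dx}{\chi(x)^2}=O\big(\min(s,u,1)\,e^{-\nu|s-u|}\big), \tag{16}$$

where the estimate follows from (8).

Let $0\le F(u)\le\text{const}\cdot(1+u^{-3/2})$. Then $d=HF$ is bounded, vanishes at zero and solves $d-d''=G'd+F$. Hence $d=g(G'd+F)$. Applying this to the source $G'+F$ gives, by induction on $r$,

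$$z_0=0,\quad z_{r+1}\le1+g(G'z_r+F)\qquad\Longrightarrow\qquad z_r\le1+H(G'+F). \tag{17}$$

Let $\Lambda$ be the total number of vertices in a history that never branch. At any time, distinct leaves have disjoint sets of descendants. So in a successful history no tree ever has more than $\Lambda$ leaves. With $\psi(x)=x^2\min(x,K)$ it follows that

$$c(s)-c_K(s)\le\mathbb P(\text{success},\ \Lambda>K)\le K^{-3}\,\mathbb E[\psi(\Lambda);\text{success}]. \tag{18}$$

Let $M_1,M_2,M_\psi$ be the expectations of $\Lambda,\Lambda^2,\psi(\Lambda)$ on success, as functions of $s$. If the held leaf does not branch, then $\Lambda=1$. Otherwise $\Lambda=\sum_i\Lambda_i$ is a sum over its children, which are independent given $u$. Moreover,

$$\psi(\Lambda)\le\sum_i\psi(\Lambda_i)+3\sum_{i\ne j}\Lambda_i^2\Lambda_j+\sum_{i\ne j}\Lambda_i\Lambda_j\min\Big(K,\sum_{k\ne i,j}\Lambda_k\Big).$$

Consequently

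$$\begin{aligned}
M_1&\le1+g(G'M_1),\\
M_2&\le1+g(G'M_2+G''M_1^2),\\
M_\psi&\le1+g\big(G'M_\psi+3G''M_1M_2+\min(KG''M_1^2,\,G'''M_1^3)\big).
\end{aligned}$$

The same inequalities relate the histories with at most $r+1$ generations to those with at most $r$. Hence (17) applies to each line in turn, followed by monotone convergence.

By (15) and (16), $HG'$ and $HG''$ are bounded, and so are $M_1$ and $M_2$. In the third line, the only contribution that grows with $K$ is of order

$$\int_0^1u\,\min(Ku^{-3/2},u^{-5/2})\,du\le4\sqrt K.$$

Thus $M_\psi=O(\sqrt K)$, and (18) gives $\sup(c-c_K)=O(K^{-5/2})$. This proves (6). The statement for the hard threshold follows from (2).

For the noisy threshold, $G(z)=\frac2\pi\arcsin(\theta z)$ with $\theta=1/(1+\eta^2)$, so $p_q=\theta^qp_q^{\rm sgn}$. The weight of a successful history is its weight for the hard threshold, times $\theta$ for each child created. A history with $\Lambda>K$ creates more than $K$ children. Hence $\varepsilon_K=O(\theta^KK^{-5/2})$. The term $q=K+1$ in (6) gives the matching exponential lower bound. ∎

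## VI. Gaussian approximation and width of the distribution

By Theorem 2, the cross-covariances have asymptotic root mean square $w/\sqrt N$, with $w$ given in (14). The truncation predicts $w_K/\sqrt N$, where $c_K$ replaces $c$. Theorem 3 and the lower bound give

$$w_2\le w_4\le w_6\le\dots<w,\qquad w_K\to w.$$

The error thus has the sign that was observed in [7] for an excitatory-inhibitory network. In the present model it is not a finite-size effect. Adding cumulants with repeated units by raising $D$ does not remove it.

The solution also indicates why second order works well in practice. For $K=2$ only chains are allowed, so $c_2=e^{-s}+p_1gc_2$ and

$$c_2(s)=e^{-\sqrt{1-p_1}\,s}.$$

This is the autocorrelation of an Ornstein–Uhlenbeck process. For the hard threshold, (8) gives

$$0.6239\ldots=\frac1{1+\sqrt{1-2/\pi}}=\gamma_{10}[c_2]<\gamma_{10}[c]\le\frac1{1+\nu}=0.6567\ldots$$

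The contribution of a direct connection to the covariance is therefore underestimated by at most five percent.

Finally, $c$ increases with each $p_q$. By (2), the hard threshold has the largest $w$ among all admissible gains. This extends to the exact covariances the observation of [7] that the hard threshold gives the strongest effective coupling.

## VII. Discussion

In the networks studied here the cumulant expansion is systematic, but it is not an expansion in $1/N$. Cumulants of arbitrarily high order contribute to the pairwise covariances at leading order. Convergence comes instead from the decay of the Hermite weights and from the short time available to wide trees. A branching into $q$ children has weight $q^{-3/2}$ for the hard threshold, and it requires two update times to fall within a window of length $1/q$. Summing $q^{-7/2}$ over $q>K$ gives the exponent.

The form of the exact covariance is not new. Formally resummed, $\mathcal C[c]$ is the equal-time case of the linear equivalent proposed by Shen and Hu [8]. Clark [9] derived it by a cavity method for general single-unit dynamics, and Wakhloo [10] by diagrams for rate networks. Theorem 2 proves it, in the form (10), for binary units without any smoothness or threshold noise. The solution of the truncated hierarchies and the rate (6) are, to our knowledge, new also at the heuristic level.

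Rigorous work on spin-glass dynamics has established limit laws for single trajectories and propagation of chaos [13–16]. Identifying individual covariances requires a precision beyond $N^{-1/2}$. Our elimination of the couplings follows the idea of Ben Arous and Guionnet [13]. The dominance of trees with doubled branches is familiar from the analysis of iterative algorithms [17–19]. Branching representations go back to McKean [20] and, for spin systems, to Holley and Stroock [21]. The additional observation here is that neglecting cumulants corresponds exactly to bounding the number of leaves, with all weights nonnegative.

Several questions remain open. We have not treated nonzero mean activities, Dale's principle or reciprocal couplings. We do not claim that the iteration (4) converges at fixed $N$. The order of limits also matters for the network itself, since a finite hard-threshold network may have absorbing states. Finally, the lower bound concerns the neglect of equal-time cumulants. It does not exclude closures with memory, of which (7) and (10) are an exact example.

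## VIII. Appendix

### A. Hermite weights and the autocorrelation function

Let $\varphi$ be the standard Gaussian density. For odd $q$, integration by parts gives $f_q=\int\varphi^{(q-1)}df$. The Fourier transform of $\varphi^{(q-1)}$ has constant sign, so $|\varphi^{(q-1)}|$ is largest at zero. The measure $df$ has mass at most two, and $d\operatorname{sgn}=2\delta_0$. This proves the inequality in (2). The asymptotics are those of the Taylor coefficients of $\arcsin$.

Put $U(z)=z^2-2\int_0^zG$. By (2), $\nu^2z^2\le U(z)\le z^2$ on $[0,1]$. The solution of $\bar c'=-\sqrt{U(\bar c)}$, $\bar c(0)=1$, decays and satisfies $\bar c''=\bar c-G(\bar c)$. It therefore solves (7), so $e^{-s}\le c\le\bar c$. Now $c$ solves the same second order equation and tends to zero, so the conserved quantity $c'^2-U(c)$ vanishes. Hence $c=\bar c$, which proves (8).

Consider one unit driven by a centered Gaussian input with covariance $Q$ and unit variance. Conditioning on the last updates shows that its autocorrelation for $s\le t$ is

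$$e^{-(t-s)}+\int_s^t\!dt'\int_0^s\!ds'\,e^{-(t-t')-(s-s')}\,G(Q(t',s')). \tag{19}$$

Iterate this map from $Q=e^{-|t-s|}$. The iterates are positive semidefinite and increase to a fixed point, which defines $c(t,s)$. Under a common shift of both times to infinity, each iterate increases to the corresponding iterate of (7). Thus $c(t+u,s+u)\uparrow c(|t-s|)$. In particular,

$$0\le c(t,s)\le e^{-\nu|t-s|}. \tag{20}$$

The function $c(t,s)$ is Lipschitz, because the unit jumps at rate at most one. It is positive definite on any finite set of distinct times. Indeed, all sign patterns with at most one change occur with positive probability, and they span the space.

### B. Average over the couplings

Fix a horizon $T$. In Appendices B to D, constants may depend on $T$. An event is *overwhelmingly likely* if its complement has probability smaller than every power of $1/N$.

Run two replicas with the same $\mathbf J$ and otherwise independent randomness. Write $x=(\alpha,t)\in\{1,2\}\times[0,T]$. A *kernel* is a measurable positive semidefinite function $Q(x,x')$ with unit diagonal.

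Let $x_1,\dots,x_R$ be the updates of one unit in both replicas, ordered by their times $t_r$. For outcomes $\sigma_r=\pm1$ put

$$L_Q(\sigma_1,\dots,\sigma_r)=\mathbb E\prod_{r'\le r}\frac{1+\sigma_{r'}f(h(x_{r'}))}2,\qquad h\sim\mathcal N(0,Q).$$

Let $\omega$ consist of the unit's two initial values, its update times and independent uniform variables $U_r$. Define a pair of paths $n(\omega,Q)$ by choosing $\sigma_r=1$ exactly when

$$U_r\le\pi_r(Q):=L_Q(\sigma_{<r},1)/L_Q(\sigma_{<r}),$$

with $0/0=1/2$. These paths have the law of a unit driven by Gaussian input of covariance $Q$.

The likelihood of a network history factorizes over the rows of $\mathbf J$. Given the history, the rows are therefore independent. Integrating row $i$ against its prior gives $L_{Q_i}$, where

$$Q_i(x,x')=\frac1{N-1}\sum_{j\ne i}n_j(x)n_j(x').$$

Thus, averaged over $\mathbf J$, the network is generated update by update as $n_i=n(\omega_i,Q_i)$, with independent $\omega_i$. The kernels $Q_i$ differ by $O(1/N)$ from the empirical kernel $Q^N$ of all units.

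**Sensitivity to the kernel.** The function $(1+f)/2$ is almost everywhere the distribution function of a threshold in $[-\infty,\infty]$. So $L_Q$ is a mixture of Gaussian orthant probabilities. By the normal comparison inequality of Li and Shao [22], such probabilities for two correlation matrices $Q,Q'$ differ by at most

$$\frac1{2\pi}\sum_{r'<r''}\big|\arcsin Q(x_{r'},x_{r''})-\arcsin Q'(x_{r'},x_{r''})\big|. \tag{21}$$

Fix $Q$ and a nondecreasing tolerance $\epsilon(t)$. Let $\Delta_r$ be twice the expression (21) for the first $r$ updates, with each term maximized over $|Q'-Q|\le\epsilon(t_r)$. For kernels within this tolerance,

$$L_Q(\sigma_{<r})\,|\pi_r(Q')-\pi_r(Q)|\le|L_{Q'}-L_Q|(\sigma_{<r},1)+|L_{Q'}-L_Q|(\sigma_{<r})\le\Delta_r.$$

Call the unit *fragile* at update $r$ if $L_Q(\sigma_{<r})|U_r-\pi_r(Q)|\le\Delta_r$ along $n(\omega,Q)$. Before its first fragile update, its paths are the same for all kernels within the tolerance. Summing over $\sigma_{<r}$ gives

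$$\mathbb P(\text{fragile at update }r\mid\text{update times})\le2^r\Delta_r. \tag{22}$$

We bound $\Delta_r$ with

$$|\arcsin z'-\arcsin z|=O\Big(\min\Big(\frac{|z'-z|}{\sqrt{1-|z|}},\ \sqrt{|z'-z|}\Big)\Big). \tag{23}$$

**Comparison with independent units.** Let $Q^*$ equal $c(t,s)$ within each replica and zero between them. By (20), $1-|Q^*|$ is at least a constant times $|t-s|$.

The variable $\Theta=R\,2^R\sum_{r<r'}|t_r-t_{r'}|^{-1/2}$ has finite mean. Its mean stays bounded if one update is inserted at an arbitrary time. Hence (22), (23) and the Mecke formula for Poisson processes [23] give a constant $\lambda$ such that, for $Q=Q^*$ and every interval $I$,

$$\mathbb P(\text{fragile by time }t)\le\lambda\int_0^t\epsilon,\qquad\mathbb P(\text{fragile by }T,\text{ updated in }I)\le\lambda\,\epsilon(T)|I|. \tag{24}$$

Choose $\epsilon(t)=N^{-0.49}e^{8\lambda t}$. Let $\bar Q$ be the empirical kernel of the independent paths $n(\omega_i,Q^*)$. Its mean is $Q^*$. The following two bounds are overwhelmingly likely.

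- For all $t$, the fraction of units fragile by time $t$ is at most $\epsilon(t)/8+N^{-0.495}$. This follows from (24) and the Dvoretzky–Kiefer–Wolfowitz inequality.
- $\sup|\bar Q-Q^*|\le N^{-0.495}$. This follows from Bernstein's inequality on a time grid of mesh $1/N$, since it is overwhelmingly likely that no grid interval contains more than $\log^2N$ updates.

Now argue by induction over the updates of the network. Suppose that only fragile units have left their independent paths before time $t$. Up to that time, $|Q_i-Q^*|\le\epsilon(t)/4+O(N^{-0.495})\le\epsilon(t)$. So the update at time $t$ preserves the property. It is therefore overwhelmingly likely that

$$\sup|Q^N-Q^*|\le\epsilon(T),\qquad n_i=n(\omega_i,Q^*)\ \text{ for every unit that is never fragile}. \tag{25}$$

The same proof works for one replica, and also when a bounded number of units follow arbitrary paths.

### C. Overlap of two replicas

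Let $X(t,s)=Q^N((1,t),(2,s))$, and define $\bar X$ from $\bar Q$ in the same way. Then $\|\mathbf C(t)\|^2=N\,\mathbb EX(t,t)^2$. We therefore need $X$ up to $o(N^{-1/2})$.

Put $\delta=N^{-0.53}$ and cut $[0,T]$ into $O(N^{0.1})$ intervals of length at most $N^{-0.1}$. A *cell* is a product of two such intervals, with fixed replica labels. Let $\mathcal Q$ be the set of kernels $Q$ for which $Q-Q^*$ is bounded by $\epsilon(T)$ and varies by at most $\delta$ on each cell.

It is overwhelmingly likely that $Q^N\in\mathcal Q$. Indeed, the increments of $\bar Q-Q^*$ within a cell are averages of independent centered terms of variance $O(N^{-0.1})$. By Bernstein's inequality on the fine grid they are $O(N^{-0.54})$. The difference $Q^N-\bar Q$ varies within a cell only through fragile units updated in its two intervals. By (24) and the Chernoff bound, these form a fraction $O(N^{-0.59})$.

Group the members of $\mathcal Q$ by their values at one point of each cell, rounded to multiples of $\delta$, and pick one member of each group. This gives a deterministic $3\delta$-net of $\mathcal Q$ in the supremum norm, with $\exp(O(N^{0.2}\log N))$ elements. Fix $t,s$ and let $\Phi(\omega,Q)$ be the product of the values of $n(\omega,Q)$ at $(1,t)$ and $(2,s)$. For each $Q$ in the net we have two estimates.

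1. *Few units are fragile for $Q$ with tolerance $4\delta$.* For pairs of updates separated by more than a suitable multiple of $\epsilon(T)$, $1-|Q|$ is at least a constant times their distance. Use the first bound of (23) for these pairs and the second for the others. By (22), a unit is fragile with probability $O(\delta+\epsilon(T)\sqrt\delta)=O(\delta)$. The fraction of such units is $O(\delta)$, except with probability $\exp(-\Omega(N^{0.47}))$.

2. *The average of $\Phi(\omega_i,Q)-\Phi(\omega_i,Q^*)$ lies within $\delta$ of its mean.* The terms are independent and bounded. By (24) with constant tolerance, they are nonzero with probability $O(\epsilon(T))$. Bernstein's inequality bounds the failure probability by $\exp(-\Omega(N\delta^2/\epsilon(T)))=\exp(-\Omega(N^{0.43}))$.

It is thus overwhelmingly likely that both estimates hold on the whole net. Apply them to a net point $Q$ within $3\delta$ of $Q^N$. Every $Q_i$ is within $4\delta$ of $Q$, and so

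$$X(t,s)=\bar X(t,s)+\mathbb E_\omega\Phi(\omega,Q)-\mathbb E_\omega\Phi(\omega,Q^*)+O(\delta).$$

Let $(\mathcal Rz)(t)=\int_0^te^{-(t-t')}z(t')dt'$. Conditioning on the last update in each replica shows that $\mathbb E_\omega\Phi(\omega,Q)$ is $\mathcal R\otimes\mathcal R$ applied to $G(Q((1,\cdot),(2,\cdot)))$. It vanishes for $Q^*$. Since $|G(z)-p_1z|\le|z|^3$, we obtain

$$X=\bar X+p_1(\mathcal R\otimes\mathcal R)X+\mathrm{err},\qquad\sup_{t,s}\mathbb E\,\mathrm{err}(t,s)^2=O(\delta^2)=o(1/N). \tag{26}$$

The exceptional event is negligible here because all terms are bounded.

Iterating (26) gives $X=\sum_ap_1^a(\mathcal R^a\otimes\mathcal R^a)\bar X+o(N^{-1/2})$ in $L^2$. By independence, $N\,\mathbb E\bar X(t,s)\bar X(t',s')=c(t,t')c(s,s')$. Since $\gamma_{ab}(t)=(\mathcal R^a\otimes\mathcal R^b)c\,(t,t)$, the first limit in (11) follows.

### D. Projection on paths

We now use one replica, with $T=t$, and draw $J_{ij}$ as an edge $i\to j$. The case $a=b=0$ is trivial. Otherwise fix one term of (9). Let $o=i_a=j_b$, and let $B$ be the set of its other $a+b$ units. Each $i\in B$ has exactly one outgoing edge $i\to j(i)$. By exchangeability,

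$$(\mathbf C(t),\mathbf V_{ab})=(1+o(1))\,\mathbb E\Big[n_k(t)n_l(t)\prod_{i\in B}(N-1)J_{ij(i)}\Big]. \tag{27}$$

Condition on the history, so that the rows are independent. Gaussian integration by parts shows that $(N-1)J_{ij(i)}$ has conditional mean $L_i'/L_i$. Here $L_i$ is $L_{Q_i}$ evaluated at the $R_i$ outcomes of unit $i$. The quantity $L'_i$ is its derivative under a shift of the mean input in the direction $n_{j(i)}(\cdot)$. Monotonicity of $f$ gives $|L_i'|\le R_i$, and $L_i'=0$ whenever $L_i=0$.

Let $\mathbb P'$ be the law under which the units in $B$ toss fair coins at their updates, while all others follow the rule of Appendix B. Then $d\mathbb P/d\mathbb P'=\prod_{i\in B}2^{R_i}L_i$. So the expectation in (27) equals

$$\mathbb E'\Big[n_k(t)n_l(t)\prod_{i\in B}2^{R_i}L_i'\Big].$$

The integrand is dominated by $\prod_{i\in B}R_i2^{R_i}$. By (25) under $\mathbb P'$, the $Q_i$ converge uniformly in probability to $Q^*$, and unit $o$ follows its independent path with probability tending to one. Also $L_i'$ is continuous in the kernel at $Q^*$, which is positive definite on the update times. We may therefore replace $Q_i$ by $Q^*$ and take the units in $B\cup\{o\}$ independent.

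For $i\in B$, summing $n_i(s)L'_i$ over the outcomes gives the derivative of the mean of $n_i(s)$ under the shift. After averaging over the update times and the initial value, this is $f_1(\mathcal Rn_{j(i)})(s)$. Removing the units one by one from both ends of the path leaves

$$f_1^{a+b}\,\mathbb E\big[(\mathcal R^an_o)(t)\,(\mathcal R^bn_o)(t)\big]=f_1^{a+b}\gamma_{ab}(t).$$

This is the second limit in (11).

### E. Cumulants as sums of diagrams

Fix a finite set of *pinned* units. A *diagram* is a finite directed multigraph without loops whose vertices are the pinned units and some *free* vertices. Every free vertex must have even degree, and every component must contain a pinned unit. The value of a diagram is the product of the couplings on its edges, summed over injective assignments of unpinned units to the free vertices.

We consider finite linear combinations of values with coefficients independent of $N$. This class is closed under products, under pinning further units, and under derivatives with respect to couplings between pinned units.

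**Lemma 2.** *Suppose that a diagram arises by doubling every edge of a directed forest with exactly one pinned unit per tree. Then its value tends to one in $L^2$. The value of every other diagram tends to zero in $L^2$.*

*Proof.* The second moment is a sum over the ways to superimpose two copies. A superposition with $v$ free vertices and $e$ edges contributes $O(N^{v-e/2})$, and it contributes only if every directed edge has even multiplicity. Since every component contains a pinned unit, $v$ is at most the number of distinct edges, which is at most $e/2$. Equality holds only for a doubled forest with one pinned unit per tree.

In that case, consider the edges that occur once in a given copy. They form a forest without free leaves, because free degrees are even. A nonempty tree has at least two leaves, and they cannot both be pinned. So there are no such edges, and each copy is itself a doubled forest. The two copies then share no edge and no free vertex. For such a diagram the first and second moments both tend to one. ∎

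Let $\mathcal T$ be a multiset of edges between pinned units, and let $\partial_{\mathcal T}$ be the corresponding product of derivatives. For $F$ in our class, $\partial_{\mathcal T}F$ converges in $L^2$ to a constant, which we denote by $F[\mathcal T]$. If $\mathcal T$ has no repeated edge, the product rule gives

$$(FF')[\mathcal T]=\sum_{\mathcal T_1\sqcup\mathcal T_2=\mathcal T}F[\mathcal T_1]\,F'[\mathcal T_2]. \tag{28}$$

Using $n_j^2=1$, write

$$f^D(h_i)=\sum_A\phi_{iA}\,J_{iA}\,n_A,\qquad J_{iA}=\prod_{j\in A}J_{ij}. \tag{29}$$

The sum runs over sets $A\not\ni i$ of odd size at most $D$. The factor $\phi_{iA}$ is a polynomial in the $J_{ij}^2$, $j\in A$, and in the sums $\sum_jJ_{ij}^{2r}$. It is even in every coupling, so $\phi_{iA}[\mathcal T]=0$ for nonempty $\mathcal T$ without repeated edges.

Moreover $\phi_{iA}[\emptyset]=f_{|A|}$. To see this, note that $\phi_{iA}J_{iA}$ is the uniform average of $f^D(h_i)n_A$ over the states. Differentiate once in each $J_{ij}$, $j\in A$, and take expectations, using that $h_i$ is standard Gaussian for each fixed state.

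The sum in (4) thus consists of terms

$$\phi_{iA}J_{iA}\,\Xi_A,\qquad\Xi_A=\langle\!\langle n_A,(n_j)_{j\in S\setminus i}\rangle\!\rangle.$$

Here $\Xi_A$ is a polynomial in the $\kappa_B$ with $B\subset A\cup(S\setminus i)$. Its monomials have two properties.

First, the sets $B$ of a monomial, together with $A$, connect all these units. Suppose instead that they all respect some bipartition. Setting to zero every $\kappa_B$ that crosses it makes the measure a product. Then $\Xi_A$ vanishes identically, so the monomial cannot occur. The same argument shows that the monomials of any cumulant with repeated units connect all its units.

Second, a unit $j$ occurs an odd number of times exactly if it lies in one of $A$ and $S\setminus i$ but not both. This follows from the substitution $n_j\to-n_j$.

By induction on $m$, each $\kappa_S^{(m)}$ is therefore a combination of connected diagrams pinned at $S$. They have odd degree exactly at $S$, and every vertex can be reached from $S$ along directed edges. Identifying vertices, as happens in products and in the sum over $A$, preserves these properties.

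By Lemma 2, a diagram contributes to $\kappa_S^{(m)}[\mathcal T]$ only if it consists of $\mathcal T$ and doubled trees, each attached at a single vertex. This yields the

**Selection rule.** *If $\kappa^{(m)}_S[\mathcal T]\ne0$, then $\mathcal T$ is connected, has odd degree exactly at $S$, and each of its vertices can be reached from $S$ within $\mathcal T$.*

### F. Recursion for the coefficients

We prove Lemma 1 by finding which coefficients matter and then computing them.

**Only the paths (9) contribute.** Expand the polynomial $\kappa^{(m)}_{\{k,l\}}$ in Hermite polynomials of the couplings. The terms are orthogonal and are indexed by multisets $\mathcal T$, of finitely many shapes. By parity, $k$ and $l$ have odd degree in $\mathcal T$, and its $v$ other vertices have even degree at least two. Hence $\mathcal T$ has $e\ge v+1$ edges.

A shape contributes $O(N^{1+v-e})\,(\mathbb E\,\partial_{\mathcal T}\kappa^{(m)}_{\{k,l\}})^2$ to the squared norm. It survives the limit only if $e=v+1$ and the selection rule holds. Then $\mathcal T$ is a path from $k$ to $l$ in which no interior vertex has two outgoing edges. These are the paths in (9). The limiting coefficient of $\mathbf V_{ab}$ is $\kappa^{(m)}_{\{k,l\}}[\mathcal T]$ for the corresponding path.

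**One step of the iteration.** Let $\mathcal T$ be a directed tree, and let $\mathrm{ch}(i)$ be the set of heads of its edges leaving $i$. Apply $\mathbb E\,\partial_{\mathcal T}$ to $\sum_{|A|=q}J_{iA}\phi_{iA}\Xi_A$.

The derivatives that act on $J_{iA}$ remove the factors indexed by some $A_0\subset A\cap\mathrm{ch}(i)$. By Gaussian integration by parts, each remaining factor $J_{ij}$ becomes $(N-1)^{-1}\partial/\partial J_{ij}$. The resulting expectations are bounded by Lemma 2. So only those $A$ survive for which $A\setminus A_0$ lies outside $\mathcal T$, and the limit is

$$\sum_{A_0\subset\mathrm{ch}(i),\ |A_0|\le q}\frac{f_q}{(q-|A_0|)!}\ \Xi_A[\mathcal T']. \tag{30}$$

Here $A$ consists of $A_0$ and $q-|A_0|$ new vertices. The forest $\mathcal T'$ arises from $\mathcal T$ by deleting the edges from $i$ to $A_0$ and adding edges from $i$ to the new vertices.

Let $\mathcal T=\tau$ be a tree as in Section IV, with at least one edge and directed away from its root. Its vertices of odd degree are the root and the $\ell$ leaves. Let $S$ be this set and put $x_\tau=\kappa_S[\tau]$. The truncation gives $x_\tau=0$ for $\ell>K$. For $\ell<K$ no vertex has more than $K-1\le D$ children, so the cutoff $D$ plays no role.

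We evaluate (30) with the formula of Leonov and Shiryaev [24]. It expresses $\Xi_A$ as a sum of products of cumulants. The sum runs over those partitions of the list $(n_j)_{j\in A},(n_j)_{j\in S\setminus i}$ in which every block contains a member of the first group.

*Suppose $i$ is a leaf.* Then $A$ is entirely new and $\mathcal T'=\tau+_iq$. A block without the root consists of leaves, from which no other vertex can be reached. By (28) and the selection rule, only the partition with one block remains. The contribution is $(f_q/q!)\,x_{\tau+_iq}$.

*Suppose $i$ is the root.* It is not an argument of $\Xi_A$ and has no incoming edge. By the selection rule it can have no edge in $\mathcal T'$. Thus $A=A_0=\mathrm{ch}(i)$, and $\mathcal T'$ is the forest of the $\tau_v$. Each block must lie in one tree of this forest, and each tree contains exactly one member of the first group. So there is one block for each $\tau_v$, consisting of its root and its leaves. If $\tau_v$ is a single vertex, the block gives $\langle\!\langle n_v,n_v\rangle\!\rangle=1$, and we set $x_{\tau_v}=1$. The contribution is $f_{|\mathrm{ch}(i)|}\prod_vx_{\tau_v}$.

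Substituting both cases in (4) gives, by induction on $m$,

$$x_\tau^{(m)}=y_\tau^{(m)}\prod_{v\text{ not a leaf}}f_{|\mathrm{ch}(v)|},$$

where $y^{(m)}$ is the damped iterate of (12). The weight $p_q=f_q^2/q!$ appears because a newly branched leaf contributes $f_q$ twice.

Finally, let $\mathcal T$ be a path (9) with $a,b\ge1$. Neither endpoint has an incoming edge, so the argument for the root applies to both. Each contributes $f_1$ times the coefficient of the path shortened at that end. This is the damped iteration of (13), and Lemma 1 follows. ∎
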